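\documentclass[journal,draftclsnofoot,onecolumn,10pt,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bs}{\boldsymbol{\beta}_\star}
\newcommand{\bn}{{\bf n}}
\newcommand{\asto}{\overset{\rm a.s.}{\longrightarrow}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\sign}{sign}

\title{An Elementary Proof of the Precise Asymptotics\\ of Support Vector Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the three theorems of Sifaou, Kammoun and Alouini on support vector regression with Gaussian features in high dimensions: the feasibility threshold of the hard problem, its limiting risk, and the limiting risk of the soft problem. The original proofs rest on the convex Gaussian min-max theorem and on its extension to unbounded programs. Ours uses no Gaussian comparison inequality, minimax theorem, kinematic formula or concentration of measure. All three theorems reduce to deciding whether the image of a ball under a Gaussian matrix meets a polytope. Appending rows to the matrix turns this into a question about a polyhedral cone, which is answered by rotation invariance. The limits hold almost surely, and the noise needs only a finite second moment.
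\end{abstract}

\section{Introduction}

\noindent{\bf Motivation.} Sifaou, Kammoun and Alouini \cite{SKA} determined how support vector regression behaves when the number of samples $n$ and the number of features $p$ grow with $n/p\to\delta$. They found the threshold $\delta_\star$ at which hard support vector regression (H-SVR) stops being feasible, its limiting risk below the threshold, and the limiting risk of soft support vector regression (S-SVR).

The answers are brief, but their proofs need a good deal of machinery. Each program is rewritten as a saddle-point problem and compared with an auxiliary problem through the convex Gaussian min-max theorem (CGMT) \cite{TOH,TAH}, which rests on Gordon's comparison inequality \cite{Gordon} and a minimax theorem. For the H-SVR, the variables are unbounded and the value may be infinite. This calls for an extension of the CGMT \cite{DKT}, a doubly truncated family of auxiliary problems, and perturbed versions of these to locate the minimizer. Our aim is to obtain the same results without these tools.

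\noindent{\bf Contributions.} Fix the component of a predictor along the true regression vector. The predictor can then have small norm and small training loss exactly when the image of a certain ball under a Gaussian matrix meets a certain polytope. We decide when this happens in three steps.
\begin{enumerate}
\item We find when a Gaussian matrix maps some nonzero vector into a polyhedral cone (Lemma \ref{lem:cone}). We project one random vector onto the cone and another onto its preimage. By rotation invariance, the two projections select each face of small codimension with the same probability.
\item We reduce the question about a ball to the question about a cone (Lemma \ref{lem:ball}). Many extra Gaussian rows measure the norm of a vector, so a bound on the norm becomes one more polyhedral constraint on the image.
\item We apply the law of large numbers to find which norms and losses are attainable (Lemma \ref{lem:attain}). The theorems of \cite{SKA} follow by convexity in two variables.
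\end{enumerate}
Every step is proved here. Beyond elementary probability and convexity, we quote two textbook facts, one on convergent convex functions and one on the Wasserstein distance, and state them where they are used. We also make explicit a necessary hypothesis that is tacit in the infeasibility statement of \cite{SKA} (Remark \ref{rem:bounded}).

\noindent{\bf Related works.} The theorems, and the two coordinates in which they are expressed, are due to \cite{SKA}. We know of no other proof of the H-SVR risk formula. Estimators such as the S-SVR also fall within the general theory of \cite{TAH}, which uses the CGMT and gives convergence in probability. Smooth losses can be treated by leave-one-out expansions \cite{EK}.

Conic integral geometry is a well-known route to thresholds \cite{ALMT}, used in \cite{CS} for the existence of the logistic maximum likelihood estimate. For convex sets that are not cones, Han and Ren \cite{HR} note the lack of kinematic formulas and use the CGMT instead. The content of Lemma \ref{lem:cone} is known: it follows from the conic Crofton and Steiner formulas \cite{ALMT,MT}. Its first step is the standard computation behind the Steiner formula. The identity in its second step is the polar form of \cite[Cor.~3.7]{GKZ}, which is derived there from the Crofton formula; see also \cite{ALW}. We prove it directly, face by face, in the spirit of \cite{AL}.

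The closest precedent for Lemma \ref{lem:ball} is the work of Taylor and Adler \cite{TA}, who obtain a Gaussian kinematic formula from the spherical one by letting the ambient dimension grow. The description of the limiting loss as a minimum over a ball in $L^2$ appears, for unregularized estimators, in \cite[Lemma~2.3]{BK}, and a related Wasserstein ball appears in \cite{MZ}. What we add is a direct passage from rotation invariance to the risk formulas.

\section{Problem formulation}

We observe $x_i\in\R^p$ and $y_i=\bs^Tx_i+\sigma N_i$ for $i=1,\dots,n$. Fix a tolerance $\epsilon\ge0$ and a constant $C>0$, and define the training loss by
$$
\ell(t)=(|t|-\epsilon)_+,\qquad \Lambda_n(w)=\frac1n\sum_{i=1}^n\ell(y_i-w^Tx_i).
$$
The H-SVR is \emph{feasible} if $\Lambda_n(w)=0$ for some $w$, that is, if all residuals can be placed in $[-\epsilon,\epsilon]$. With the slack variables of the S-SVR eliminated, the two estimators are
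$$
\hat w_H=\arg\min_{w:\,\Lambda_n(w)=0}\ \frac12\|w\|^2,\qquad
\hat w_S=\arg\min_w\ \frac12\|w\|^2+\frac{Cn}{p}\Lambda_n(w).
$$

\noindent{\bf Prediction risk.} An estimator $w$ is assessed by its risk $\mathcal R(w)=\|w-\bs\|^2$ and by its cosine similarity $\cos(w,\bs)=w^T\bs/(\|w\|\|\bs\|)$.

\section{Main results}

We work in the regime of \cite{SKA}, except that the noise need not be symmetric.

\begin{assumption}\label{ass}
As $n\to\infty$, we have $n/p\to\delta\in(0,\infty)$ and $\|\bs\|\to\beta\in(0,\infty)$, while $\sigma>0$ is fixed. The noise variables $N_1,N_2,\dots$ are independent copies of a variable $N$ with $\E N^2<\infty$. For each $n$, the $x_i$ are independent standard normal vectors, independent of the noise.
\end{assumption}

Let $G$ be standard normal and independent of $N$. For $\gamma=(\gamma_1,\gamma_2)\in\R^2$, put
$$
b_\gamma=\Big(\big|\|\gamma\|G+N\big|-\frac\epsilon\sigma\Big)_+,\qquad
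Q(\gamma)=\frac12\gamma_1^2+\frac12\Big(\gamma_2-\frac\beta\sigma\Big)^2 .
$$

\subsection{Hard SVR}

\begin{theorem}[Feasibility of the H-SVR]\label{th:feas}
Define $\delta_\star\in[1,\infty]$ by
$$
\frac1{\delta_\star}=\inf_{t\in\R}\E\big(|G+t\sigma N|-t\epsilon\big)_+^2 .
$$
Under Assumption \ref{ass}, the following hold almost surely.
\begin{enumerate}
\item[(i)] If $\delta<\delta_\star$, the H-SVR is feasible for all large $n$.
\item[(ii)] If $\delta>\delta_\star$ and $\Prob(\sigma|N|>\epsilon)>0$, it is infeasible for all large $n$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:bounded}
{\bf (Noise that stays inside the tube.)} The condition $\Prob(\sigma|N|>\epsilon)>0$ is not stated in \cite{SKA}, but the proof there uses it when it takes $\E(\sigma|N|-\epsilon)_+^2$ to be positive. If the condition fails, then $\bs$ is feasible for every $n$, so we exclude only cases in which the conclusion of (ii) is false. Such cases exist. If $N=\pm1$ and $\sigma=\epsilon=1$, then $|G+tN|-t\ge NG$, so $\delta_\star\le2$. The next two theorems do not need the condition.
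\end{remark}

\begin{theorem}[Convergence of the H-SVR]\label{th:hard}
Let $D(\gamma)=\sqrt{\delta\,\E b_\gamma^2}-\gamma_1$. If Assumption \ref{ass} holds and $\delta<\delta_\star$, then $Q$ has a unique minimizer $\gamma^\star$ on $\{D\le0\}$, and
$$
\mathcal R(\hat w_H)\asto\sigma^2\|\gamma^\star\|^2,\qquad
\cos(\hat w_H,\bs)\asto\frac{\beta/\sigma-\gamma_2^\star}{\sqrt{(\gamma_1^\star)^2+(\gamma_2^\star-\beta/\sigma)^2}} .
$$
\end{theorem}

\subsection{Soft SVR}

\begin{theorem}[Convergence of the S-SVR]\label{th:soft}
For $\chi>0$, and with the convention $0/0=0$, let
$$
\overline D(\gamma,\chi)=\frac\delta\sigma\,\E\left[C\Big(b_\gamma-\frac{C\gamma_1}{2\chi}\Big){\bf 1}_{\{\chi b_\gamma>C\gamma_1\}}
+\frac{\chi b_\gamma^2\,{\bf 1}_{\{\chi b_\gamma\le C\gamma_1\}}}{2\gamma_1}\right]-\frac{\gamma_1\chi}{2\sigma}+Q(\gamma).
$$
Under Assumption \ref{ass}, the function $\gamma\mapsto\sup_{\chi>0}\overline D(\gamma,\chi)$ has a unique minimizer $\gamma^\star$, and $\mathcal R(\hat w_S)\asto\sigma^2\|\gamma^\star\|^2$.
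\end{theorem}

These are the formulas of \cite{SKA}, where numerical illustrations can be found.

\section{Conclusion}

The threshold and both risk formulas come from one geometric fact. Up to constant factors in the probabilities, an $n\times m$ Gaussian matrix maps the ball of radius $\rho$ to a set that meets a polytope when, for some $s\le\rho$, a vector with law $\cN(0,s^2I_n)$ lies within about $s\sqrt m$ of that polytope. The appendices prove this from rotation invariance and then deduce the three theorems. The argument is tied to isotropic Gaussian features and a Euclidean penalty, and we do not claim that it replaces the CGMT in general.

\appendices

\section{Geometric framework}

A vector or matrix is called \emph{Gaussian} if its entries are independent and standard normal. In this appendix, $B\in\R^{n\times m}$ and $g\in\R^n$ are Gaussian, and the dimensions are fixed. We write $\mu_m$ for the median of the norm of a Gaussian vector in $\R^m$. By the law of large numbers, $\mu_m/\sqrt m\to1$ as $m\to\infty$.

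\begin{lemma}[Cones]\label{lem:cone}
Let $\cC\subset\R^n$ be a polyhedral cone, and let $\cE$ be the event that $Bv\in\cC$ for some $v\ne0$. Then
$$
\Prob(\cE^c)\le2\,\Prob\big(\dist(g,\cC)\ge\mu_m\big),\qquad
\Prob(\cE)\le4\,\Prob\big(\dist(g,\cC)\le\mu_m\big).
$$
\end{lemma}

\begin{proof}
The relative interiors $\ri F$ of the nonempty faces $F$ partition $\cC$. Let $V_F$ be the span of $F$, let $k_F$ be its codimension in $\R^n$, and let $\cN_F\subset V_F^\perp$ be the normal cone of $\cC$ at the points of $\ri F$. Let $\pi_F$ be the product of the standard Gaussian measures of $\ri F$ in $V_F$ and of $\cN_F$ in $V_F^\perp$. Put
$$
q=\sum_{F:\,k_F<m}\pi_F .
$$

\emph{Step 1: projection onto $\cC$.} Fix $F$, and write $g=g_1+g_2$ with $g_1\in V_F$ and $g_2\in V_F^\perp$. The projection of $g$ onto $\cC$ lies in $\ri F$ if and only if
$$
g_1\in\ri F\quad\text{and}\quad g_2\in\cN_F .
$$
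This event has probability $\pi_F$, so $\sum_F\pi_F=1$. It depends on $g_2$ only through its direction, so it is independent of $\|g_2\|$. On this event, $\dist(g,\cC)=\|g_2\|$. Now $\Prob(\|g_2\|\ge\mu_m)\ge\frac12$ if $k_F\ge m$, and $\Prob(\|g_2\|\le\mu_m)\ge\frac12$ if $k_F<m$. Summing over each group of faces gives
\begin{equation}\label{eq:q}
1-q\le2\,\Prob\big(\dist(g,\cC)\ge\mu_m\big),\qquad q\le2\,\Prob\big(\dist(g,\cC)\le\mu_m\big).
\end{equation}

\emph{Step 2: projection onto the preimage.} Let $h\in\R^m$ be Gaussian and independent of $B$, and let $\theta$ be its projection onto the cone $\{v:Bv\in\cC\}$. We claim that $\Prob(\theta\ne0)=q$.

Fix $F$, and write $B=B_1+B_2$, where $B_1$ and $B_2$ are independent Gaussian maps into $V_F$ and $V_F^\perp$. If $k_F\ge m$, then $B_2$ is almost surely injective, so $B\theta\in\ri F$ forces $\theta=0$.

If $k_F<m$, then $B_2$ is almost surely onto $V_F^\perp$, and there is a unique decomposition
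$$
h=v_F+B_2^Tu_F,\qquad v_F\in\ker B_2,\quad u_F\in V_F^\perp .
$$
Almost surely $v_F\ne0$, and $u_F\ne0$ unless $k_F=0$. A normal cone of a polyhedron is generated by the normals of the active constraints. Hence a point $v$ with $Bv\in\ri F$ equals $\theta$ exactly when $h-v\in B^T\cN_F=B_2^T\cN_F$. Such a point lies in $\ker B_2$. Therefore $B\theta\in\ri F$ if and only if
$$
B_1v_F\in\ri F\quad\text{and}\quad u_F\in\cN_F ,
$$
and in that case $\theta=v_F\ne0$. Given $(h,B_2)$, the vector $B_1v_F/\|v_F\|$ is Gaussian in $V_F$. The law of $u_F$ is invariant under each orthogonal map $O$ of $V_F^\perp$, because replacing $B_2$ by $OB_2$ replaces $u_F$ by $Ou_F$. The displayed event thus has probability $\pi_F$. Summing over $F$ proves the claim.

\emph{Step 3: conclusion.} If $\theta\ne0$, then $\cE$ holds. Conversely, fix $B$ for which $Bv\in\cC$ with $v\ne0$. With probability $\frac12$ we have $h^Tv>0$. A small positive multiple of $v$ is then closer to $h$ than $0$ is, so $\theta\ne0$. Hence $q\le\Prob(\cE)\le2q$, and \eqref{eq:q} completes the proof.
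\end{proof}

\begin{lemma}[Balls]\label{lem:ball}
Let $K\subset\R^n$ be a nonempty convex polytope and let $\rho>0$. Let $\cE_\rho$ be the event that $Bv\in K$ for some $v$ with $\|v\|\le\rho$. Then
\begin{align}
\Prob(\cE_\rho^c)&\le2\,\Prob\big(\dist(\rho g,K)\ge\rho\mu_m\big),\label{eq:hit}\\
\Prob(\cE_\rho)&\le4\,\Prob\big(\dist(sg,K)\le s\mu_m\ \text{for some }s\in[0,\rho]\big).\label{eq:miss}
\end{align}
\end{lemma}

\begin{proof}
Both bounds are trivial if $0\in K$, so assume $0\notin K$. Let $B'\in\R^{M\times m}$ and $g'\in\R^M$ be the first $M$ rows of infinite Gaussian arrays independent of $B$ and $g$. On $\R^M$, consider the norm $\nu(x)=\sqrt{\pi/2}\,\|x\|_1/M$. By the strong law of large numbers, almost surely as $M\to\infty$,
\begin{equation}\label{eq:norm}
\nu(g')\to1,\qquad \sup_{\|v\|=1}|\nu(B'v)-1|\to0 .
\end{equation}
The uniformity holds because finite convex functions on $\R^m$ that converge to finite limits on a dense set converge uniformly on compact sets \cite[Thm.~10.8]{Rock}.

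Fix $r>0$. We apply Lemma \ref{lem:cone} to the map $v\mapsto(Bv,B'v)$ and to the cone $\cC_M$ generated by the polytope $K\times\{\nu\le r\}$. For $M\ge m$, the matrix $B'$ is almost surely injective. Since also $0\notin K$, rescaling $v$ shows that the event in that lemma is
$$
\mathcal A_M=\{Bv\in K\text{ and }\nu(B'v)\le r\text{ for some }v\}.
$$
The distance in that lemma is given by
$$
\dist\big((g,g'),\cC_M\big)^2=\inf_{t\ge0}\Big[\dist(g,tK)^2+\dist\big(g',\{\nu\le tr\}\big)^2\Big].
$$
The first term is continuous in $t$ and tends to infinity with $t$. The second vanishes when $tr\ge\nu(g')$, and by the Cauchy--Schwarz inequality it is at least $(2M/\pi)(\nu(g')-tr)_+^2$. In the limit it therefore imposes the constraint $t\ge1/r$:
$$
\dist\big((g,g'),\cC_M\big)\asto f(r):=\min_{t\ge1/r}\dist(g,tK).
$$

By \eqref{eq:norm}, if $r<\rho$ and $\cE_\rho$ fails, then $\mathcal A_M$ fails for all large $M$. If $r>\rho$ and $\cE_\rho$ holds, then $\mathcal A_M$ holds for all large $M$. Lemma \ref{lem:cone} and Fatou's lemma give
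$$
\Prob(\cE_\rho^c)\le2\,\Prob\big(f(r)\ge\mu_m\big)\quad(r<\rho),\qquad
\Prob(\cE_\rho)\le4\,\Prob\big(f(r)\le\mu_m\big)\quad(r>\rho).
$$
Since $f$ is continuous and nonincreasing, both bounds extend to $r=\rho$. Substituting $s=1/t$ yields \eqref{eq:hit} and \eqref{eq:miss}.
\end{proof}

\section{Proof of Theorem \ref{th:feas} and Theorem \ref{th:hard}}

\subsection{Preliminaries}

Dividing $y_i$, $w$, $\bs$, $\epsilon$ and $C$ by $\sigma$ reduces all three theorems to the case $\sigma=1$, which we assume from now on.

\noindent{\bf Two coordinates.} Let $X=[x_1,\dots,x_n]$, $\bn=(N_1,\dots,N_n)^T$ and $e=\bs/\|\bs\|$. Write each $w\in\R^p$ as $w=\bs-ae+v$ with $v\perp e$, and put $\gamma(w)=(\|v\|,a)$. Then
\begin{equation}\label{eq:coord}
\mathcal R(w)=\|\gamma(w)\|^2,\qquad w^Te=\|\bs\|-a,\qquad \tfrac12\|w\|^2=Q(\gamma(w))+o(1),
\end{equation}
where the last relation holds uniformly for bounded $w$. The vector of residuals is
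$$
y-X^Tw=az+\bn-Bv ,
$$
where $z=X^Te$ and $B$ is the restriction of $X^T$ to $e^\perp\simeq\R^{p-1}$. Both are Gaussian, and $z$, $B$ and the noise are independent. The condition $\Lambda_n(w)\le c$, for $c\ge0$, says that the residuals lie in the polytope
$$
K_c=\Big\{r\in\R^n:\ \frac1n\sum_{i=1}^n\ell(r_i)\le c\Big\}.
$$

\noindent{\bf Asymptotic behavior of the distances.} Let $g\in\R^n$ be a further independent Gaussian vector, and let $m\in\{p-1,p\}$. Lemma \ref{lem:ball} leads us to study the sign of
$$
D_{c,n}(\gamma)=\frac{\dist(\gamma_2z+\bn-\gamma_1g,\,K_c)-\gamma_1\mu_m}{\sqrt p}.
$$
For a square-integrable random variable $R$, define
$$
d_c(R)=\inf\big\{\|R-Y\|_{L^2}:\ \E\ell(Y)\le c\big\}.
$$
This is the distance to a convex set containing $0$, so it is convex, $1$-Lipschitz and at most $\|R\|_{L^2}$. It depends only on the law of $R$, since by Jensen's inequality we may replace $Y$ by $\E[Y|R]$. Let $Z$ be standard normal and independent of $(G,N)$, and put
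$$
R_\gamma=\gamma_2Z+N-\gamma_1G,\qquad D_c(\gamma)=\sqrt\delta\,d_c(R_\gamma)-\gamma_1 .
$$
Each $D_c$ is convex and continuous. Moreover $D_0=D$, because $d_0(R)=\|\ell(R)\|_{L^2}$ and $\ell(R_\gamma)$ has the law of $b_\gamma$.

Let $\Delta_n$ be the quadratic Wasserstein distance, that is, the least $L^2$ distance over all couplings, between the empirical law of $(g_i,z_i,N_i)_{i\le n}$ and the law of $(G,Z,N)$. A vector $r\in\R^n$, viewed as a random variable on $n$ equally likely points, has $d_c(r)=\dist(r,K_c)/\sqrt n$. An optimal coupling gives
$$
\big|d_c(\gamma_2z+\bn-\gamma_1g)-d_c(R_\gamma)\big|\le(1+\|\gamma\|)\Delta_n .
$$
Since $n/p\to\delta$ and $\mu_m/\sqrt p\to1$, it follows that
\begin{equation}\label{eq:lln}
\sup_{\gamma\in\R^2}\frac{|D_{c,n}(\gamma)-D_c(\gamma)|}{1+\|\gamma\|}\le\sqrt{\frac np}\,\Delta_n+o(1),
\end{equation}
with a deterministic $o(1)$.

From now on we condition on the noise sequence. Call a sequence of events \emph{rare} if its probabilities are summable in $n$. By the Borel--Cantelli lemma, rare events almost surely occur only finitely often. By Lemma \ref{lem:lln}, for almost every noise sequence and every $\eta>0$, it is rare for the left side of \eqref{eq:lln} to exceed $\eta$.

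\begin{lemma}[Attainable norms and losses]\label{lem:attain}
Almost surely, the following hold for all rational $c\ge0$ and all $\gamma\in\R^2$.
\begin{enumerate}
\item[(i)] If $D_c(\gamma)<0$, then $\limsup_n\min\{\frac12\|w\|^2:\Lambda_n(w)\le c\}\le Q(\gamma)$, where $\min\emptyset=\infty$.
\item[(ii)] If, along a subsequence, some vectors $w_n$ satisfy $\Lambda_n(w_n)\le c$ and $\gamma(w_n)\to\gamma$, then $D_c(s,\gamma_2)\le0$ for some $s\in[0,\gamma_1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We apply Lemma \ref{lem:ball} to $B$ conditionally on $z$, with $m=p-1$, and then average over $z$.

(i) By continuity it suffices to treat a fixed rational $\gamma$. Since $D_c(\gamma)<0$, we have $\gamma_1>0$. Take $\rho=\gamma_1$ and $K=\gamma_2z+\bn-K_c$. The event on the right of \eqref{eq:hit} is $\{D_{c,n}(\gamma)\ge0\}$, which is rare by \eqref{eq:lln}. So for all large $n$, some $v$ with $\|v\|\le\gamma_1$ has $Bv\in K$. The vector $w=\bs-\gamma_2e+v$ then satisfies $\Lambda_n(w)\le c$ and $\frac12\|w\|^2\le Q(\gamma)+o(1)$.

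(ii) Consider a closed rectangle $S=[0,\rho]\times I$, with rational corners and $\rho>0$, on which $D_c>0$. Take the polytope $K=\{az+\bn-r:a\in I,\ r\in K_c\}$. The event on the right of \eqref{eq:miss} says that $D_{c,n}\le0$ somewhere on $S$, which is rare by \eqref{eq:lln}. So for all large $n$, no $w$ has both $\Lambda_n(w)\le c$ and $\gamma(w)\in S$. Almost surely, this holds for all the countably many choices of $c$ and $S$. If $D_c$ were positive on $[0,\gamma_1]\times\{\gamma_2\}$, one such rectangle would contain $\gamma(w_n)$ for all large $n$ in the subsequence, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{th:feas}}

The expectation defining $\delta_\star$ is continuous in $t$, equals $1$ at $t=0$, and is at least $\E(G+tN)^2\ge1$ for $t<0$. We may therefore restrict the infimum to $t>0$. Substituting $t=1/s$ gives
\begin{equation}\label{eq:threshold}
\inf_{s>0}\frac{D(s,0)}{s}=\sqrt{\frac{\delta}{\delta_\star}}-1 .
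\end{equation}
If $\delta<\delta_\star$, then $D$ takes a negative value, and Lemma \ref{lem:attain}(i) with $c=0$ proves (i).

Under the hypotheses of (ii), the right side of \eqref{eq:threshold} is positive and $D(0,0)>0$. By continuity, there is $\kappa>0$ such that $D(s,0)\ge\kappa(1+s)$ for all $s\ge0$. Feasibility means that $X^T(w-\bs)\in\bn-K_0$ for some $w$. Applying \eqref{eq:miss} to $X^T$, with $m=p$, and letting $\rho\to\infty$, we obtain
$$
\Prob(\text{the H-SVR is feasible})\le4\,\Prob\big(D_{0,n}(s,0)\le0\text{ for some }s\ge0\big).
$$
The event on the right is rare by \eqref{eq:lln}, which proves (ii). \qed

\subsection{Proof of Theorem \ref{th:hard}}

By \eqref{eq:threshold}, the set $\{D<0\}$ is nonempty. As $D$ is convex and continuous, this set is dense in the closed convex set $\{D\le0\}$. On the latter, the strictly convex and coercive function $Q$ has a unique minimizer $\gamma^\star$. Lemma \ref{lem:attain}(i) with $c=0$ gives
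$$
\limsup_n\tfrac12\|\hat w_H\|^2\le\inf_{D<0}Q=Q(\gamma^\star).
$$
Thus $\gamma(\hat w_H)$ is bounded, and each of its limit points $\gamma$ satisfies $Q(\gamma)\le Q(\gamma^\star)$. By Lemma \ref{lem:attain}(ii), $D(s,\gamma_2)\le0$ for some $s\in[0,\gamma_1]$. Hence
$$
Q(\gamma^\star)\le Q(s,\gamma_2)\le Q(\gamma)\le Q(\gamma^\star).
$$
Equality in the first step forces $(s,\gamma_2)=\gamma^\star$, and equality in the second forces $s=\gamma_1$. So $\gamma(\hat w_H)\to\gamma^\star$ almost surely. Finally, $D(0,\beta)>0$ because $\beta G+N$ is unbounded, so $Q(\gamma^\star)>0$. Both limits now follow from \eqref{eq:coord}. \qed

\section{Performance of S-SVR: Proof of Theorem \ref{th:soft}}

\noindent{\bf Identification of the limiting objective.} We keep $\sigma=1$. For $\gamma_1\ge0$, define
$$
\Lambda(\gamma)=\inf\big\{\E\ell(Y):\ \|R_\gamma-Y\|_{L^2}\le\gamma_1/\sqrt\delta\big\},\qquad J(\gamma)=Q(\gamma)+C\delta\Lambda(\gamma).
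$$
The function $\Lambda$ is convex, since $\ell$ is convex and the constraint is jointly convex in $(\gamma,Y)$. It is Lipschitz, as one sees by writing $Y=R_\gamma-\gamma_1U/\sqrt\delta$ with $\|U\|_{L^2}\le1$. So $J$ is continuous, strictly convex and coercive, and it has a unique minimizer $\gamma^\star$ on the half-plane $\gamma_1\ge0$.

This is the point named in the theorem. For $\gamma_1>0$, Lemma \ref{lem:huber} with $r=\gamma_1/\sqrt\delta$ and $\tau=C\gamma_1/\chi$ gives $\sup_\chi\overline D(\gamma,\chi)=J(\gamma)$. For $\gamma_1=0$, both sides equal $Q(\gamma)+C\delta\,\E b_\gamma$. For $\gamma_1<0$, we have $\overline D(\gamma,\chi)\ge-\gamma_1\chi/2$, so the supremum is infinite.

The map $Y\mapsto\E\ell(Y)$ is $1$-Lipschitz on $L^2$. Moving $Y$ slightly toward $R_\gamma$ therefore shows that
\begin{equation}\label{eq:link}
\Lambda(\gamma)<c\ \text{ and }\ \gamma_1>0\ \Longrightarrow\ D_c(\gamma)<0,\qquad\quad
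D_c(\gamma)\le0\ \Longrightarrow\ \Lambda(\gamma)\le c .
\end{equation}

\noindent{\bf Concluding.} Let $J_n$ be the optimal value of the S-SVR. By Lemma \ref{lem:attain}(i) and \eqref{eq:link}, we have $\limsup_nJ_n\le Q(\gamma)+C\delta c$ whenever $\gamma_1>0$ and $c>\Lambda(\gamma)$ is rational. Since $J$ is continuous, $\limsup_nJ_n\le J(\gamma^\star)$.

The sequence $(\gamma(\hat w_S),\Lambda_n(\hat w_S))$ is thus bounded, and each of its limit points $(\gamma,\lambda)$ satisfies $Q(\gamma)+C\delta\lambda\le J(\gamma^\star)$. By Lemma \ref{lem:attain}(ii) and \eqref{eq:link}, $\min_{0\le s\le\gamma_1}\Lambda(s,\gamma_2)\le c$ for every rational $c>\lambda$. Hence $\Lambda(s,\gamma_2)\le\lambda$ for some $s\in[0,\gamma_1]$, and
$$
J(\gamma^\star)\le J(s,\gamma_2)\le Q(\gamma)+C\delta\lambda-\tfrac12(\gamma_1^2-s^2)\le J(\gamma^\star)-\tfrac12(\gamma_1^2-s^2).
$$
This forces $s=\gamma_1$ and $\gamma=\gamma^\star$. So $\gamma(\hat w_S)\to\gamma^\star$ almost surely, and \eqref{eq:coord} gives the limit of the risk. \qed

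\section{Technical Lemmas}

The first lemma is a form of the law of large numbers. The second is the usual link between the absolute loss and the Huber function. It serves only to write $J$ in the notation of \cite{SKA}.

\begin{lemma}\label{lem:lln}
For almost every noise sequence and every $\eta>0$,
$$
\sum_n\Prob(\Delta_n>\eta\mid N_1,N_2,\dots)<\infty .
$$
\end{lemma}

\begin{proof}
Let $P_n$ be the empirical law of $(g_i,z_i,N_i)_{i\le n}$, let $P$ be the law of $(G,Z,N)$, and write $Pf=\int f\,dP$. For laws on $\R^3$ with finite second moments, convergence in the quadratic Wasserstein distance is equivalent to weak convergence together with convergence of the second moments \cite[Thm.~6.9]{Villani}. It can therefore be tested on $f_0(x)=\|x\|^2$ and a sequence of bounded continuous functions $f_1,f_2,\dots$. Consequently, for each $\eta$ there is $k$ such that every law $P'$ with $\max_{j\le k}|P'f_j-Pf_j|\le1/k$ is within distance $\eta$ of $P$. Otherwise, counterexamples for $k=1,2,\dots$ would converge to $P$.

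It remains to treat a single $f_j$. By the strong law of large numbers, the conditional mean of $P_nf_j$ tends to $Pf_j$ for almost every noise sequence. The deviation from this mean is an average of $n$ conditionally independent centered variables with uniformly bounded fourth moments. This is also true for $f_0$, since the terms $N_i^2$ cancel. The deviation thus has fourth moment $O(n^{-2})$, and Markov's inequality gives summable tails.
\end{proof}

\begin{lemma}\label{lem:huber}
For $\tau>0$, let $H_\tau(b)=b^2/(2\tau)$ if $0\le b\le\tau$, and $H_\tau(b)=b-\tau/2$ if $b>\tau$. For $R\in L^2$ and $r\ge0$,
$$
\inf_{\|U\|_{L^2}\le r}\E\ell(R-U)=\sup_{\tau>0}\Big\{\E H_\tau(\ell(R))-\frac{r^2}{2\tau}\Big\}.
$$
\end{lemma}

\begin{proof}
Put $b=\ell(R)$. Pointwise,
$$
\ell(R-U)+\frac{U^2}{2\tau}\ge(b-|U|)_++\frac{U^2}{2\tau}\ge H_\tau(b),
$$
with equality throughout for $U_\tau=\sign(R)\min(b,\tau)$. Taking expectations shows that the infimum is at least the supremum. If $0<r<\|b\|_{L^2}$, then by continuity some $\tau$ has $\|U_\tau\|_{L^2}=r$, and this gives equality. If $r\ge\|b\|_{L^2}$, the choice $U=\sign(R)b$ makes the infimum zero, and we let $\tau\to\infty$. If $r=0$, the infimum is $\E b$, and we let $\tau\to0$.
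\end{proof}

\end{document}
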